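# Sample Importance Generalizes: Minimax-Optimal Dual Variables in Everywhere Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In everywhere learning, the dual multiplier is a function of the sample that measures how much each constraint costs. Existing guarantees for learning this function fix a parametric dual class and pay for both its approximation error and its statistical complexity. We prove that neither cost is necessary. To score a new sample, we insert it into a prefix of the training set, read off its ordinary sample-wise multiplier, and average over prefixes. The resulting function competes with every measurable multiplier bounded by $\Gamma$. Apart from the error in estimating the objective, its expected suboptimality is at most $12\Gamma$ times the Rademacher complexity of the *primal* constraint class. A matching lower bound for every class determines the minimax error up to a universal constant. In contrast, on a convex problem where this estimator has error $O(N^{-1/2})$, maximizing the empirical dual over any fixed bounded class has worst-case error $\Omega(N^{-1/3})$. The upper bound comes from a generalization theorem for arbitrary symmetric ways of weighting a training set.

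## 1 Introduction

Everywhere learning trains a predictor under requirements that must hold at almost every data point (Boero et al., 2026a). Its Lagrange multiplier puts a price on each point, which makes it a natural measure of sample importance. Boero et al. (2026a) show that the optimal dual *value* can be estimated using one multiplier per training sample. To price unseen samples, Boero, Nixon and Ribeiro (2026b) fit the multiplier within a parametric class. Their sensitivity guarantee contains an approximation error that shrinks as the class grows and an estimation error that increases with it.

This leaves open how many samples are needed to learn the multiplier. The question is delicate because the multiplier can be an arbitrary function of the data even when the predictors are simple. Our answer starts from the sample-wise multipliers themselves.

- **(C1)** We show that every bounded symmetric rule for weighting a training set extends to unseen samples and generalizes, regardless of the complexity or stability of the rule.

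The extension gives a new point the weight it would receive if it joined the training set, averaged over sample sizes. Weighted training averages then match weighted population averages uniformly over any function class, at the Rademacher rate of that class alone.

- **(C2)** We learn the multiplier at the uniform convergence rate of the primal class, without a dual class or any convexity assumption.

For comparison, the guarantee of Okoroafor et al. (2026) for stochastic saddle-point problems also depends on the complexity of both players' classes. No-regret methods such as those of Agrawal and Devanur (2015) avoid a dual class, but they pay the adversarial regret of the primal class, which is linear even for thresholds.

- **(C3)** We prove that this rate is minimax optimal for every loss class.

Le et al. (2026) obtain minimax rates for a finite-dimensional multiplier vector in integer programming. Here the multiplier is an unrestricted bounded function, and its learnability turns out to be characterized by the primal class.

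- **(C4)** We show that no choice of dual class makes the parametric empirical dual problem optimal.

The loss is polynomial in the sample size, and it occurs even for linear predictors with a squared-loss objective.

## 2 Everywhere Learning

Let $\mathcal H$ be a class of predictors and let $\mathcal D_0,\mathcal D$ be distributions on a space $\mathcal Z$. Write $F(f)=\mathbb E_{\mathcal D_0}[\ell_0(f,z)]$ for the objective and $\ell$ for the constraint loss. For a perturbation $u\in L_1(\mathcal D)$, define

$$
P(u)=\inf_{f\in\mathcal H}F(f)\quad\text{s. to}\quad \ell(f,z)\le u(z)\quad\mathcal D\text{-a.e.}\tag{P}
$$

The everywhere learning problem is the case $u=0$, and its value is $P^\star=P(0)$.

**Assumption 1 (Bounded losses).** The loss $\ell_0$ is bounded and $|\ell|\le B$.

This assumption is in force throughout. As usual, learning rules are measurable and suprema over function classes are assumed to reduce to countable subclasses.

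### 2.1 Dual Problem and Sensitivity

For $\lambda\in L_1^+(\mathcal D)$, the Lagrangian and the dual function are

$$
L(f,\lambda)=F(f)+\mathbb E_{\mathcal D}[\lambda(z)\ell(f,z)],\qquad g(\lambda)=\inf_{f\in\mathcal H}L(f,\lambda).
$$

We write

$$
D^\star=\sup_{\lambda\in L_1^+(\mathcal D)}g(\lambda),\qquad D^\star_\Gamma=\max_{0\le\lambda\le\Gamma}g(\lambda).\tag{D}
$$

The maximum ranges over all measurable functions and is attained by weak-$*$ compactness. The cap $\Gamma$ corresponds to an $L_1$ relaxation of the constraints (Boero et al., 2026a), and it is also imposed on the dual classes of Boero et al. (2026b). The latter work judges a multiplier by its accuracy as a subgradient of $P$. The following standard fact identifies that criterion with the dual value.

**Lemma 1 (Sensitivity error).** *Let $P^\star<\infty$ and let $\lambda\ge0$ be bounded. The smallest $\Delta$ such that $P(u)\ge P^\star-\mathbb E_{\mathcal D}[\lambda u]-\Delta$ for all $u\in L_1(\mathcal D)$ is $\Delta=P^\star-g(\lambda)$.*

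*Proof.* Weak duality gives $P(u)+\mathbb E[\lambda u]\ge g(\lambda)$. The choice $u=\ell(f,\cdot)$ gives $P(u)+\mathbb E[\lambda u]\le L(f,\lambda)$. Hence $\inf_u\{P(u)+\mathbb E[\lambda u]\}=g(\lambda)$. ∎

Learning sensitivities therefore means finding a function with a large population dual value.

## 3 Sample-wise Empirical Dual Problem

We observe i.i.d. samples $S=(z_1,\dots,z_N)$ from $\mathcal D$, where $N=2n$ is even, and write $S_t=(z_1,\dots,z_t)$. An independent sample $S_0$ from $\mathcal D_0$ gives the empirical objective $\hat F$, with error $\xi_0=\sup_f|F(f)-\hat F(f)|$. For the class $\mathcal L=\{\ell(f,\cdot):f\in\mathcal H\}$ and independent uniform signs $\sigma_i$, set

$$
\mathfrak R_N=\mathbb E\sup_{h\in\mathcal L}\frac1N\sum_{i=1}^N\sigma_ih(z_i),\qquad \zeta(N,\delta)=\mathfrak R_N+B\sqrt{\frac{2\log(1/\delta)}N}.
$$

The sample-wise dual problem on points $x=(x_1,\dots,x_t)$ is

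$$
\max_{a\in[0,\Gamma]^t}\hat g(a;x),\qquad \hat g(a;x)=\inf_{f\in\mathcal H}\Big\{\hat F(f)+\frac1t\sum_{i=1}^ta_i\ell(f,x_i)\Big\}.\tag{1}
$$

The function $\hat g(\cdot\,;x)$ is concave and continuous for every $\mathcal H$. It therefore has a unique maximizer of least Euclidean norm, which we denote by $w(x)$. We define the **insertion multiplier**

$$
\hat\lambda(z)=\frac1n\sum_{t=n+1}^N w_t(z_1,\dots,z_{t-1},z).\tag{2}
$$

Here $w_t$ is the last coordinate of $w$. Each summand is the multiplier that $z$ receives when its constraint is added to the first $t-1$ training constraints.

### 3.1 Generalization of sample-wise weights

Optimality plays no part in the generalization of (2). Call $w$ a *weighting rule* if it maps each tuple $(x_1,\dots,x_t)$ to a vector in $[0,\Gamma]^t$, and permuting the tuple permutes the vector in the same way. The solution of (1) is one example.

**Theorem 1 (Generalization of sample-wise weights).** *Let $w$ be any weighting rule, let $\hat\lambda$ be given by (2), and let $\mathcal L$ be any class of functions bounded by $B$. Then*

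$$
G=\sup_{h\in\mathcal L}\Big\{\frac1n\sum_{t=n+1}^N\frac1t\sum_{i=1}^tw_i(S_t)h(z_i)-\mathbb E_{z\sim\mathcal D}[\hat\lambda(z)h(z)]\Big\}
$$

*satisfies $\mathbb EG\le8\Gamma\mathfrak R_N$. Moreover, $G\le8\Gamma\zeta(N,\delta)$ with probability at least $1-\delta$.*

*Proof.* See Appendix A.2.

Applying the theorem to $-\mathcal L$ bounds the opposite deviation. The average over $t$ cannot be dropped. For instance, let the samples be fair bits and weight each by the parity of the others. The training weights then average about $1/2$, whereas $w_N(S_{N-1},\cdot)$ is identically $0$ or identically $1$.

Several ingredients have precedents. Gibbs et al. (2025) use the dual variable of an inserted test point in conformal prediction, where exchangeability gives a guarantee for each fixed $h$ on average over training sets. Kesselheim et al. (2014) re-solve linear programs on random prefixes and analyze them in reverse order. Aden-Ali et al. (2023) combine suffix averaging with forward and reverse martingales to control a scalar risk.

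The dual function requires a bound that is uniform over $h$, because its minimizer depends on the learned multiplier. Uniform bounds for the forward martingale are known (Rakhlin et al., 2011; Okoroafor et al., 2026). The new step is Lemma 3, which reduces the reverse martingale to independent signs at the cost of a factor of two.

### 3.2 Sensitivity of the insertion multiplier

From now on, $w$ is the solution of (1). The statements in this subsection hold conditionally on $S_0$.

**Theorem 2 (Dual learning at the primal rate).** *The insertion multiplier satisfies*

$$
\mathbb E\big[D^\star_\Gamma-g(\hat\lambda)\big]\le2\xi_0+12\Gamma\mathfrak R_N .
$$

*With probability at least $1-\delta$, it satisfies $D^\star_\Gamma-g(\hat\lambda)\le2\xi_0+12\Gamma\zeta(N,\delta)$. On that event, if $P^\star<\infty$, then for every $u\in L_1(\mathcal D)$,*

$$
P(u)\ge P^\star-\mathbb E_{\mathcal D}[\hat\lambda u]-\big[(P^\star-D^\star_\Gamma)+2\xi_0+12\Gamma\zeta(N,\delta)\big].
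$$

*Proof.* See Appendix A.3.

By Lemma 1, no multiplier bounded by $\Gamma$ can avoid the term $P^\star-D^\star_\Gamma$. Theorem 2 of Boero et al. (2026b) has instead a bound on the duality gap $P^\star-D^\star$, an approximation term $B\nu_\Phi$, and a dual complexity term $B\zeta_\Lambda$. There, $\nu_\Phi$ is the $L_1$ distance from an optimal multiplier $\lambda^\star$ to the dual class. Since $g$ is $B$-Lipschitz in $L_1$, every dual class bounded by $\Gamma$ has

$$
D^\star-D^\star_\Gamma\le B\,\mathbb E[\lambda^\star-\Gamma]_+\le B\nu_\Phi .
$$

Insertion thus has the approximation power of the class of all functions bounded by $\Gamma$, with no counterpart of $\zeta_\Lambda$.

The existence of $\lambda^\star$ is not needed either, because truncation shows that $D^\star_\Gamma\uparrow D^\star$. If $\mathfrak R_N$ and $\xi_0$ vanish and $\Gamma$ grows slowly enough, then $g(\hat\lambda)\to D^\star$ in probability.

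When importance is concentrated on few samples, $\Gamma$ is much larger than the average multiplier. The bound improves in this regime.

**Assumption 2 (Strict feasibility).** We have $0\le\ell_0\le B_0$, and there are $\bar f\in\mathcal H$ and $s>0$ with $\ell(\bar f,z)\le-s$ almost everywhere.

**Theorem 3 (Concentrated multipliers).** *Let Assumption 2 hold and put $M=B_0/s$. Suppose that, on any $N$ points, $\mathcal L$ has a sup-norm $\eta$-cover of size at most $e^H$, where $H>0$. Then*

$$
\mathbb E\big[D^\star_\Gamma-g(\hat\lambda)\big]\le2\xi_0+12M\eta+24B\Big(\sqrt{\frac{\Gamma MH}N}+\frac{\Gamma H}N\Big).
$$

*Proof.* See Appendix A.3.

For a class of pseudo-dimension $d$, one can take $\eta=B/N$ and $H=O(d\log N)$ (Anthony and Bartlett, 1999, Theorem 12.2). Up to logarithms, the required sample size is then linear in $\Gamma$ rather than quadratic.

**Evaluation cost.** Drawing $t$ uniformly and solving (1) once gives an unbiased estimate of $\hat\lambda(z)$. Any solver with expected dual suboptimality at most $\tau$ can be used if its input is shuffled at random. Its mean output is then a weighting rule, which is $\tau$-optimal by concavity, and the proof of Theorem 2 gains an additive $\tau$. Evaluation nevertheless costs a new solve, while a parametric multiplier needs only a forward pass. Our optimality claims concern sample size.

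## 4 Limits of Dual Learning

### 4.1 Minimax error for every loss class

Fix a loss class $\mathcal L$ and define its worst-case complexity

$$
\bar{\mathfrak R}_N=\sup_{x_1,\dots,x_N}\mathbb E_\sigma\sup_{h\in\mathcal L}\frac1N\sum_{i=1}^N\sigma_ih(x_i).
$$

We let tolerances vary with the sample. A data point is now a pair $(z,c)$ with $|c|\le2B$, and its constraint loss is $\ell(f,z)-c$. Some freedom in the tolerances is needed for a statement about every class, since $\lambda\equiv\Gamma$ is optimal whenever all constraint losses are nonnegative. Define

$$
\mathcal E_N(\mathcal L)=\sup_F\ \inf_{\tilde\lambda}\ \sup_{\mathcal D}\ \mathbb E\big[D^\star_\Gamma-g(\tilde\lambda)\big].
$$

Here $F$ ranges over bounded objectives, which are known to the learner. The infimum is over all rules, possibly randomized, that map $N$ samples to a function with values in $[0,\Gamma]$.

**Theorem 4 (Minimax error).** *For every bounded class $\mathcal L$, every $\Gamma>0$ and every even $N$,*

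$$
\frac1{1728}\,\Gamma\,\bar{\mathfrak R}_N\ \le\ \mathcal E_N(\mathcal L)\ \le\ 12\,\Gamma\,\bar{\mathfrak R}_N .
$$

*Suppose further that $\mathcal L$ is convex and that predictors may add an offset $a\in[-\beta,\beta]$ to the constraint loss, where $\beta\ge\bar{\mathfrak R}_N/12>0$. Then the lower bound already holds on strictly feasible convex problems with $P^\star=D^\star_\Gamma$.*

*Proof.* See Appendix A.4.

In this sense, multipliers are learnable exactly when $\bar{\mathfrak R}_N\to0$. That is the usual condition for distribution-free uniform convergence of the constraint losses.

### 4.2 Suboptimality of the parametric dual

The parametric empirical dual of Boero et al. (2026b) fixes a class $\Lambda$ and returns

$$
\hat\lambda_\Lambda\in\operatorname*{argmax}_{\lambda\in\Lambda}\ \hat g\big((\lambda(z_i))_{i\le N};S\big).\tag{3}
$$

We ask whether a well-designed $\Lambda$ can match Theorem 2. Consider linear predictors on $\mathcal Z=\mathbb N$ with one-hot features and a bias:

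$$
f(j)=a+v_j,\quad |a|\le1,\ \|v\|_2\le1,\qquad \ell(f,j)=f(j),\qquad \ell_0(f,j)=\tfrac\mu2f(j)^2-f(j).
$$

Let $\mathcal D_0$ be uniform on $[k]=\{1,\dots,k\}$ and known, so that $\hat F=F$. Let $\mathcal P$ consist of the constraint distributions $p$ on $[k]$ with $\min_jp_j\ge1/(4k)$.

Each of these problems is convex and strictly feasible, with $P^\star=D^\star=0$ and optimal multiplier $\lambda^\star_j=1/(kp_j)\le4$. Since $\mathfrak R_N\le2/\sqrt N$, insertion has expected sensitivity error at most $24\Gamma/\sqrt N$ whenever $\Gamma\ge4$.

**Theorem 5 (Every dual class is suboptimal).** *Fix $\Gamma\ge4$ and let $N$ be sufficiently large, depending only on $\Gamma$. For every class $\Lambda$ of functions with values in $[0,\Gamma]$, and every selection of a maximizer in (3),*

$$
\sup_{p\in\mathcal P}\mathbb E\big[P^\star-g(\hat\lambda_\Lambda)\big]\ \ge\
\begin{cases}N^{-1/3}/21&\text{if }\mu=0\text{ and }k=\lceil N^{2/3}\rceil,\\[2pt]
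N^{-2/5}/36&\text{if }\mu=1\text{ and }k=\lceil N^{4/5}\rceil.\end{cases}
$$

*Proof.* See Appendix A.5.

The class may be tailored to $N$ and to the objective. The case $\mu=1$ is the squared loss up to an additive constant, so strong convexity of the loss does not remove the separation.

The intuition is as follows. A class that approximates the multiplier of every $p\in\mathcal P$ also fits typical empirical distributions. If $j$ appears $N_j$ times, a good fit requires $\lambda_j\approx N/(kN_j)$, which overestimates $\lambda^\star_j$ on average. Insertion counts the query point along with the training points, and this corrects the bias.

## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy (2023). Optimal PAC bounds without uniform convergence. arXiv:2304.09167.
- S. Agrawal and N. R. Devanur (2015). Fast algorithms for online stochastic convex programming. *SODA*. arXiv:1410.7596.
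- M. Anthony and P. L. Bartlett (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- I. Boero, I. Hounie, L. F. O. Chamon and A. Ribeiro (2026a). Everywhere learning: Artificial intelligence with pointwise constraints. arXiv:2606.01557.
- I. Boero, J. Nixon and A. Ribeiro (2026b). Learning samples importance: Parameterizing dual variables in everywhere learning. arXiv:2609.36310.
- T. T. Cai, Y. Wang and L. Zhang (2023). Score attack: A lower bound technique for optimal differentially private learning. arXiv preprint.
- I. Gibbs, J. J. Cherian and E. J. Candès (2025). Conformal prediction with conditional guarantees. *Journal of the Royal Statistical Society, Series B*.
- G. A. Karagulyan (2022). Sharp inequalities involving multiplicative chaos sums. arXiv:2212.05431.
- T. Kesselheim, K. Radke, A. Tönnis and B. Vöcking (2014). Primal beats dual on online packing LPs in the random-order model. *STOC*.
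- T. Q. Le, A. T. Nguyen and V. A. Nguyen (2026). Provably data-driven Lagrangian relaxation for mixed integer linear programming. arXiv:2605.19052.
- P. Okoroafor, R. Kleinberg and M. P. Kim (2026). Oracle-efficient hybrid learning with constrained adversaries. arXiv:2603.04546.
- A. Rakhlin, K. Sridharan and A. Tewari (2011). Online learning: Stochastic and constrained adversaries. arXiv:1104.5070.
- S. J. Szarek (1976). On the best constants in the Khinchin inequality. *Studia Mathematica* 58.

## Appendix

Appendix A.1 develops two probabilistic tools. Appendices A.2 and A.3 prove the upper bounds, and A.4 and A.5 prove the lower bounds.

## A Theoretical Results

### A.1 Reduction to Independent Signs

Call $(x,Y)$ a *multiplicative pair* if $x\sim\mathcal D^N$, $Y\in[-1,1]^N$, and

$$
\mathbb E\Big[\prod_{j\in J}Y_j\,\Big|\,x\Big]=0\qquad\text{for every nonempty }J\subseteq[N].
$$

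Its *mass* is $\mathbb E\|Y\|_1/N$. Put $Z(x,Y)=\sup_{h\in\mathcal L}\frac1N\sum_jY_jh(x_j)$.

A function $X$ of $S$ is *$(K,\alpha)$-controlled* if

$$
X\le\sum_rK_r\,\mathbb E[Z(x^r,Y^r)\mid S]
$$

for finitely many multiplicative pairs of mass at most $\alpha$ and constants $K_r\ge0$ with sum $K$. The pairs may be defined on an extension of the probability space. Adding controlled variables adds their constants $K$.

**Lemma 2.** *If $X$ is $(K,\alpha)$-controlled, then $\mathbb EX\le K\mathfrak R_N$ and $\Pr(X>K\zeta(N,\delta))\le\delta$. Under the covering condition of Theorem 3, also*

$$
\mathbb EX\le K\big(\alpha\eta+2B\sqrt{\alpha H/N}+2BH/N\big).
$$

*Proof.* Bounded multiplicative systems are known to be dominated by independent signs (see Karagulyan, 2022). We include the short argument. Given a pair $(x,Y)$, draw conditionally independent signs $\sigma_j$ with means $Y_j$. Then $\mathbb E[\prod_{j\in J}\sigma_j\mid x]=0$ for every nonempty $J$, so $\sigma$ is uniform and independent of $x$. Convexity gives $Z(x,Y)\le\mathbb E[W\mid x,Y]$, where $W=Z(x,\sigma)$.

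The law of $W$ is the same for all pairs. Jensen's inequality therefore gives

$$
\mathbb E\Phi(X)\le\mathbb E\Phi(KW)\qquad\text{for every nondecreasing convex }\Phi.
$$

Since $\mathbb EW=\mathfrak R_N$, the first claim follows. Changing one of the independent pairs $(x_j,\sigma_j)$ changes $W$ by at most $2B/N$. The bounded differences inequality gives $\mathbb Ee^{\theta(W-\mathfrak R_N)}\le e^{\theta^2B^2/(2N)}$. Taking $\Phi$ exponential and applying Markov's inequality proves the second claim.

For the last claim, fix a pair and condition on $x$. Let $\mathcal C\subset[-B,B]^N$ be a cover of $\mathcal L$ on $x$, and let $0<\theta\le1/(2B)$. For $h\in\mathcal C$, expanding the product gives $\mathbb E[\prod_j(1+\theta Y_jh_j)\mid x]=1$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$
\mathbb E\exp\Big(\theta\max_{h\in\mathcal C}\langle Y,h\rangle-\theta^2B^2\|Y\|_1\Big)\le e^H .
$$

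By Jensen's inequality, $\mathbb EZ(x,Y)\le\alpha\eta+H/(\theta N)+\theta B^2\alpha$. Choose $1/\theta=2B+B\sqrt{\alpha N/H}$. ∎

The next lemma handles sampling without replacement when the weights may change arbitrarily after each draw. We write $e_j$ for the standard basis vectors.

**Lemma 3 (Reverse martingales).** *Let $\pi$ be a uniform permutation of $[N]$ and let $A_t=\{\pi(1),\dots,\pi(t)\}$. For each $A\subseteq[N]$, fix a vector $a(A)\in[0,1]^N$ supported on $A$. Set*

$$
V=\sum_{t=n+1}^N\Big(a_{\pi(t)}(A_t)\,e_{\pi(t)}-\frac1t\,a(A_t)\Big).
$$

*There is a random vector $Y\in[-1,1]^N$ such that $\mathbb E\prod_{j\in J}Y_j=0$ for every nonempty $J$, and*

$$
\mathbb E[Y\mid\pi]=\frac V2,\qquad\mathbb E\|Y\|_1\le\sum_{t=n+1}^N\frac{\mathbb E\|a(A_t)\|_1}t .
$$

*Proof.* We remove the points in continuous time and stop at time $\log2$. For $n<t\le N$, let $T_t$ be exponential with rate $t$. Take these variables independent of each other and of $\pi$. Define

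$$
b_t=\Big[\log2-\sum_{r>t}T_r\Big]_+,\qquad q_t=\Pr(T_t\le b_t).
$$

The sum $T_N+\dots+T_t$ has the law of the $(N-t+1)$-th smallest of $N$ independent standard exponentials. Since $N-t+1\le n$,

$$
q_t=\Pr\big(\mathrm{Bin}(N,\tfrac12)\ge N-t+1\big)\ge\tfrac12 .
$$

Thus $v^t=a(A_t)/(2q_t)$ lies in $[0,1]^N$. Put

$$
\Delta_t=\mathbf 1\{T_t\le b_t\}\,v^t_{\pi(t)}e_{\pi(t)}-\min(T_t,b_t)\,v^t,\qquad Y=\sum_{t=n+1}^N\Delta_t .
$$

**Range and mean.** Each coordinate receives at most one positive contribution, of size at most $1$. Its negative contributions total at most $\sum_t\min(T_t,b_t)\le\log2$. Hence $Y\in[-1,1]^N$. Moreover,

$$
\mathbb E\min(T_t,b_t)=\mathbb E(1-e^{-tb_t})/t=q_t/t,
$$

which gives $\mathbb E[Y\mid\pi]=V/2$. Given $A_t$, the index $\pi(t)$ is uniform on $A_t$. Each of the two terms of $\Delta_t$ therefore has expected $\ell_1$ norm $\mathbb E\|a(A_t)\|_1/(2t)$.

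**Products.** Let $\phi(y)=\prod_{j\in J}y_j$ and condition on $(\pi(r),T_r)_{r>t}$. This fixes $A_t$, $b=b_t$, $v=v^t$ and $y=\sum_{r>t}\Delta_r$, and it leaves $\pi(t)$ uniform on $A_t$. Set $\gamma(s)=\phi(y-sv)$. Because $\phi$ is affine in each coordinate and $v$ is supported on $A_t$,

$$
\sum_{j\in A_t}\phi(y-sv+v_je_j)=t\gamma(s)+\sum_jv_j\,\partial_j\phi(y-sv)=t\gamma(s)-\gamma'(s).
$$

The conditional expectation of $\phi(y+\Delta_t)$ is therefore

$$
e^{-tb}\gamma(b)+\int_0^be^{-ts}\big(t\gamma(s)-\gamma'(s)\big)\,ds=\gamma(0)=\phi(y).
$$

Applying this for $t=n+1,\dots,N$ gives $\mathbb E\phi(Y)=\phi(0)=0$. ∎

### A.2 Proof of Theorem 1

Suppose that $\frac1t\sum_iw_i(S_t)\le\alpha\Gamma$ almost surely for all $t$. This always holds with $\alpha=1$. We show that $G$ is $(8\Gamma,\alpha)$-controlled, and the theorem then follows from Lemma 2.

Let $\omega_t(z)=w_t(S_{t-1},z)$. Then $G\le G_1+G_2$, where

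$$
\begin{aligned}
G_1&=\sup_h\frac1n\sum_{t>n}\Big(\frac1t\sum_{i\le t}w_i(S_t)h(z_i)-\omega_t(z_t)h(z_t)\Big),\\
G_2&=\sup_h\frac1n\sum_{t>n}\Big(\omega_t(z_t)h(z_t)-\mathbb E_{z\sim\mathcal D}[\omega_t(z)h(z)]\Big).
\end{aligned}
$$

**Reverse term.** Generate $S$ as $z_t=x_{\pi(t)}$, with $x\sim\mathcal D^N$ and $\pi$ an independent uniform permutation. For $j\in A$, let $\Gamma a_j(A)$ be the weight that the rule gives to $x_j$ in the subsample indexed by $A$. By symmetry of the rule, this does not depend on the order of that subsample.

Apply Lemma 3 conditionally on $x$. The expression inside $G_1$ equals

$$
-\frac\Gamma n\sum_jV_jh(x_j)=\frac{4\Gamma}N\,\mathbb E\Big[\sum_j(-Y_j)h(x_j)\,\Big|\,x,\pi\Big].
$$

Taking the supremum and then conditioning on $S$ gives $G_1\le4\Gamma\,\mathbb E[Z(x,-Y)\mid S]$. The pair $(x,-Y)$ is multiplicative and has mass at most $\alpha$.

**Forward term.** Draw independent $x^+,x^-\sim\mathcal D^N$ and independent uniform signs $\epsilon_t$. Set $z_t=x_t^{\epsilon_t}$ and $z'_t=x_t^{-\epsilon_t}$, so that $(z'_t)$ is an independent copy of $S$. The expression inside $G_2$ is the conditional expectation, given $S$, of

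$$
\frac1n\sum_{t>n}\big((\omega_th)(z_t)-(\omega_th)(z'_t)\big)=\frac2N\sum_{t>n}\epsilon_t\big((\omega_th)(x_t^+)-(\omega_th)(x_t^-)\big).
$$

Define $Y_t^\pm=\pm\epsilon_t\omega_t(x_t^\pm)/\Gamma$ for $t>n$, and $Y_t^\pm=0$ otherwise. Given $x^+$ and $x^-$, the function $\omega_t$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. Averaging over the sign with the largest index shows that both pairs $(x^\pm,Y^\pm)$ are multiplicative. Their mass is at most $\alpha$, because exchangeability gives $\mathbb E\omega_t(x_t^\pm)=\mathbb Ew_t(S_t)\le\alpha\Gamma$. Finally,

$$
G_2\le2\Gamma\,\mathbb E\big[Z(x^+,Y^+)+Z(x^-,Y^-)\mid S\big].
$$

Both $G_1$ and $G_2$ are thus $(4\Gamma,\alpha)$-controlled. ∎

### A.3 Proofs of Theorems 2 and 3

Fix $S_0$ and let $\lambda$ attain $D^\star_\Gamma$. Choose $\alpha$ as in Appendix A.2 and such that $\mathbb E\lambda\le\alpha\Gamma$. Define

$$
U_t=\sup_{h\in\mathcal L}\Big\{\mathbb E_{\mathcal D}[\lambda h]-\frac1t\sum_{i\le t}\lambda(z_i)h(z_i)\Big\}.
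$$

For every $f$ and every $t>n$, optimality in (1) gives

$$
\hat F(f)+\frac1t\sum_{i\le t}w_i(S_t)\ell(f,z_i)\ \ge\ \hat g\big(w(S_t);S_t\big)\ \ge\ \hat g\big((\lambda(z_i))_{i\le t};S_t\big)\ \ge\ D^\star_\Gamma-\xi_0-U_t .
$$

The average over $t$ of the left side is at most $L(f,\hat\lambda)+\xi_0+G$. Taking the infimum over $f$ yields

$$
D^\star_\Gamma-g(\hat\lambda)-2\xi_0\ \le\ G+\frac1n\sum_{t>n}U_t .\tag{4}
$$

To bound $U_t$, repeat the argument for the forward term with

$$
Y_i^\pm=\mp\epsilon_i\,\frac{n\lambda(x_i^\pm)}{t\Gamma}\,\mathbf 1\{i\le t\}.
$$

These vectors give multiplicative pairs of mass at most $\alpha$, and

$$
U_t\le2\Gamma\,\mathbb E[Z(x^+,Y^+)+Z(x^-,Y^-)\mid S].
$$

The right side of (4) is therefore $(12\Gamma,\alpha)$-controlled. Lemma 2 with $\alpha=1$, followed by Lemma 1, proves Theorem 2.

Under Assumption 2, almost surely,

$$
0\le\hat g(0;S_t)\le\hat g(w(S_t);S_t)\le B_0-\frac st\sum_iw_i(S_t).
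$$

The average weight is thus at most $M$. The same argument applied to $g$ gives $\mathbb E\lambda\le M$. We may therefore take $\alpha=M/\Gamma$, and the last bound of Lemma 2 proves Theorem 3. ∎

### A.4 Proof of Theorem 4

Subtracting the same function $c$ from every loss leaves the Rademacher complexity unchanged. The upper bound thus follows from Theorem 2 with $\hat F=F$. For the lower bound, we may assume that $r=\bar{\mathfrak R}_N$ is positive.

**Points of comparable influence.** For points $x_1,\dots,x_N$ and a finite subclass $\mathcal L'\subseteq\mathcal L$, define

$$
R(I)=\mathbb E\max_{h\in\mathcal L'}\sum_{i\in I}\sigma_ih(x_i).
$$

Choose the points and the subclass so that $R([N])\ge3Nr/4$. Let $I$ maximize $R(I)-r|I|/4$. Then

$$
R(I)\ge Nr/2,\qquad R(I)-R(I\setminus\{i\})\ge r/4\quad\text{for all }i\in I.
$$

Repeat each point of $I$ exactly $q=\lfloor N/|I|\rfloor$ times, and add arbitrary points to reach $N$ in total. Jensen's inequality and the bound $\mathbb E|\sigma_1+\dots+\sigma_q|\ge\sqrt{q/2}$ (Szarek, 1976) give $Nr\ge\sqrt{q/2}\,R(I)$. Hence $q\le8$ and $|I|\ge N/9$.

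For $\sigma\in\{\pm1\}^I$, let $h_\sigma$ attain the maximum in $R(I)$, and put $\bar h=\mathbb Eh_\sigma$. Using $h_\sigma$ as a candidate in $R(I\setminus\{i\})$ shows that

$$
\iota_i:=\mathbb E[\sigma_ih_\sigma(x_i)]\ge R(I)-R(I\setminus\{i\})\ge r/4 .
$$

**Hard instances.** Set $\kappa=r/12$, $c_i=\bar h(x_i)-\kappa$ and $y_i=(x_i,c_i)$. Let $y_0=(x_1,2B)$, a point at which every constraint loss is negative. Define

$$
F(f)=-\frac\Gamma{8N}\sum_{i\in I}\big(\ell(f,x_i)-c_i\big).
$$

For $b\in\{1,2\}^I$, generate a sample from $\mathcal D_b$ in two steps. First select each index $i\in I$ with probability $1/(4N)$, and select no index with the remaining probability. If $i$ is selected, output $y_i$ with probability $b_i/2$. In all other cases output $y_0$.

The measure $\frac\Gamma{8N}\sum_{i\in I}\delta_{y_i}$ has a density $\lambda_b\le\Gamma$ with respect to $\mathcal D_b$. This density satisfies $L(f,\lambda_b)=0$ for all $f$, so $D^\star_\Gamma\ge0$.

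**Error of an arbitrary learner.** Draw $b$ uniformly. Let $\tilde\lambda$ be the learner's output and write $\lambda_i=\tilde\lambda(y_i)$. Let $U\subseteq I$ be the set of indices that are never selected in the $N$ draws. Then $\Pr(i\in U)\ge3/4$ for each $i$.

Condition on the selections, the sample, the learner's randomness and $(b_i)_{i\notin U}$. The values $b_i$ with $i\in U$ remain independent and uniform. Put $\sigma_i=3-2b_i$ for $i\in U$, and use fresh signs for $i\notin U$. Then $\sigma$ is conditionally uniform on $\{\pm1\}^I$. Evaluating the Lagrangian at a predictor with loss $h_\sigma$, and dropping the nonpositive contribution of $y_0$, gives

$$
g(\tilde\lambda)\le\frac1{8N}\sum_{i\in I}(\lambda_ib_i-\Gamma)\big(h_\sigma(x_i)-\bar h(x_i)+\kappa\big).\tag{5}
$$

For $i\notin U$, the conditional mean of the summand is $\kappa(\lambda_ib_i-\Gamma)\le\kappa\Gamma$. For $i\in U$, it is

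$$
\kappa\big(\tfrac32\lambda_i-\Gamma\big)-\tfrac12\lambda_i\iota_i\le-\kappa\Gamma,
$$

because $\iota_i\ge3\kappa$. Consequently,

$$
\mathbb E\,g(\tilde\lambda)\le-\frac{\kappa\Gamma|I|}{16N}\le-\frac{\Gamma r}{1728},
$$

and some $b$ attains the claimed error.

**Feasible instances.** When offsets are allowed, use $c_i=\bar h(x_i)$ and replace $\ell(f,\cdot)$ by $\ell(f,\cdot)+a$ in both the constraints and $F$. Evaluating at $(h_\sigma,\kappa)$ gives (5) again. By convexity, $\bar h\in\mathcal L$. The pair $(\bar h,0)$ is feasible with objective $0$, so $P^\star\le0\le D^\star_\Gamma$, and weak duality gives equality. The pair $(\bar h,-\beta)$ is strictly feasible. ∎

### A.5 Proof of Theorem 5

Write $\mathrm{err}_p(\lambda)=-g(\lambda)$ for the error under the constraint distribution $p$, and put $\rho_j=p_j\lambda_j-1/k$. Then

$$
\mathrm{err}_p(\lambda)=\sup_f\Big\{-\sum_{j\le k}\rho_jf(j)-\frac\mu{2k}\sum_{j\le k}f(j)^2\Big\}.
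$$

Testing first with $v=0$ and then with $a=0$ gives

$$
|\langle p,\lambda\rangle-1|\le m(\mathrm{err}_p(\lambda)),\qquad\|\rho\|_2\le\mathrm{err}_p(\lambda)+\frac1{2k}.\tag{6}
$$

Here $m(x)=x$ if $\mu=0$, and $m(x)=\sqrt{2x}+2x$ if $\mu=1$. Both functions are concave and increasing.

From now on, $\lambda=\hat\lambda_\Lambda$ and $\varepsilon=\sup_{p\in\mathcal P}\mathbb E\,\mathrm{err}_p(\lambda)$. Let $\hat p$ be the empirical distribution. Draw $\theta_1,\dots,\theta_k$ independently from the density

$$
\varpi(x)=\frac2{\log2}\sin^2\Big(\frac{\pi x}{\log2}\Big),\qquad 0\le x\le\log2,
$$

and set $p_j=e^{\theta_j}/\sum_le^{\theta_l}$. Then $p_j\ge1/(2k)$. We bound $\mathbb E\langle p-\hat p,\lambda\rangle$ from both sides.

**The output fits the training sample.** For each $p'\in\mathcal P$, the output lies in $\Lambda$ and has expected error at most $\varepsilon$. Hence $\inf_{\lambda'\in\Lambda}\mathrm{err}_{p'}(\lambda')\le\varepsilon$. Since (3) minimizes $\mathrm{err}_{\hat p}$ over $\Lambda$, it follows that $\mathrm{err}_{\hat p}(\lambda)\le\varepsilon$ whenever $\hat p\in\mathcal P$.

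A Chernoff bound gives $\Pr(\hat p\notin\mathcal P)\le ke^{-N/(16k)}$. On that event we use $1-\langle\hat p,\lambda\rangle\le1$. By (6) and Jensen's inequality,

$$
\mathbb E\langle p-\hat p,\lambda\rangle\le2m(\varepsilon)+ke^{-N/(16k)}.\tag{7}
$$

**An accurate output correlates with the sample.** We use the score identity behind fingerprinting lower bounds (see Cai et al., 2023). The derivative of the log-likelihood with respect to $\theta_j$ is $N(\hat p_j-p_j)$. Let $\psi_j=\varpi'(\theta_j)/\varpi(\theta_j)$. Since $\varpi$ vanishes at the endpoints, integration by parts gives

$$
N\,\mathbb E\langle p-\hat p,\lambda\rangle=-\sum_j\mathbb E\,\partial_{\theta_j}\mathbb E[\lambda_j\mid\theta]=\mathbb E\langle\lambda,\psi\rangle .
$$

For $\lambda^\star_j=1/(kp_j)=\frac1k\sum_le^{\theta_l-\theta_j}$, integration by parts and the inequality $x+1/x\ge2$ give

$$
\mathbb E\langle\lambda^\star,\psi\rangle=\frac1k\,\mathbb E\sum_j\sum_{l\ne j}e^{\theta_l-\theta_j}\ge k-1 .
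$$

The $\psi_j$ are i.i.d. with second moment $J=(2\pi/\log2)^2$. The $L_1$ law of large numbers for $\psi_j^2$ implies $\mathbb E\big|\|\psi\|_2-\sqrt{kJ}\big|=o(\sqrt k)$. Also, $\|\lambda-\lambda^\star\|_2\le\min\{2k\|\rho\|_2,\Gamma\sqrt k\}$. By Cauchy–Schwarz and (6),

$$
\mathbb E|\langle\lambda-\lambda^\star,\psi\rangle|\le2k\sqrt{kJ}\Big(\varepsilon+\frac1{2k}\Big)+o(k),
$$

uniformly in $\Lambda$. Since $2\sqrt J<18.2$,

$$
\mathbb E\langle p-\hat p,\lambda\rangle\ge\frac kN\big(1-o(1)-18.2\sqrt k\,\varepsilon\big).\tag{8}
$$

**Conclusion.** For both choices of $k$, we have $Ne^{-N/(16k)}\to0$. Combining (7) and (8) gives

$$
\frac{2N}k\,m(\varepsilon)+18.2\sqrt k\,\varepsilon\ge1-o(1).
$$

If $\mu=0$ and $\varepsilon\le N^{-1/3}/21$, the left side is at most $20.2/21+o(1)$. If $\mu=1$ and $\varepsilon\le N^{-2/5}/36$, it is at most $\sqrt2/3+18.2/36+o(1)$. Both constants are below $0.98$, which is a contradiction for large $N$. ∎
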